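\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{An Elementary Proof of the Expressivity Hierarchy\\ of Causally Masked Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much semigroup theory is needed to determine the languages of a causally masked, finite-precision transformer?
Nowak, Cotterell, and Boumasmoud showed that, without positional embeddings, four kinds of attention correspond to the definite, $\Rr$-trivial, locally $\Rr$-trivial, and star-free languages.
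Their proof relies on wreath products and on the decomposition theorems of Krohn--Rhodes and Stiffler.
We prove the four upper bounds and their tightness directly.
For the upper bounds, we follow the whole transformer along a periodic input.
For tightness, we compute the run of an automaton by one of two short inductions.
The constructions work in any fixed IEEE binary format, start from zero accumulators, and read only attention outputs.
The only imported result is Sch\"utzenberger's theorem, which translates between ``aperiodic'' and ``star-free.''
\end{abstract}

\section{Introduction}

We consider transformers with fixed parameters, fixed precision, causal masking, and no positional embeddings (NoPE).
Which languages can they recognize when attention sums are rounded from left to right?
\citet[Thms.~29--32 and Cor.~34]{ncb} answer this for four kinds of attention.
Width-one window attention recognizes only definite languages, and sharp soft attention only $\Rr$-trivial languages.
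Window layers followed by sharp layers recognize only locally $\Rr$-trivial languages, and ordinary soft attention only star-free languages.
When the positionwise maps can be chosen freely, every language in each class is recognized.

Their proof assigns a semigroup to each head and embeds the transformer in a wreath product.
It then appeals to the theorem of \citet{kr}, to three decomposition theorems of \citet{stiffler}, and to the accompanying closure properties.
Most of the work lies in these cited results.

Our proof cites none of them.
For the upper bounds, we never separate the layers, so we need no theory for putting them back together: each bound is an identity between two words, and we check it on the global state.
For tightness, we need only the current state of one automaton, which is less than a decomposition of its semigroup.
A threshold induction computes this state when the automaton never moves backwards (Lemma~\ref{lem:ordered}), and the locally $\Rr$-trivial case reduces to that one (Lemma~\ref{lem:local}).
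A second induction, adapted from \citet{wilke} and \citet{dks}, computes it when the automaton is aperiodic (Lemma~\ref{lem:aperiodic}).

The second induction needs a register that can be overwritten at every position.
We build one from rounded addition (Lemma~\ref{lem:register}).
This also supplies a step that the original proof leaves implicit; see Section~\ref{sec:clock}.

\section{Algebraic Preliminaries}

Maps act on the right: $qf$ is the image of $q$ under $f$, and $fg$ means first $f$, then $g$.

\begin{definition}
Let $L\subseteq\Sigma^*$.
Identify nonempty words $u,v$ if $xuy\in L\Leftrightarrow xvy\in L$ for all $x,y\in\Sigma^*$.
The classes $[u]$ form the \defn{syntactic semigroup} $S$ of $L$.
We write $S^1$ for $S$ with a new identity $1=[\varepsilon]$ adjoined.
\end{definition}

Whether $w\in L$ depends only on $[w]$.
Thus $L$ is recognized by its \defn{syntactic automaton}, which has state set $S^1$, initial state $1$, and transitions $s\mapsto s[a]$.

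\begin{definition}
A finite semigroup $S$ is
\begin{itemize}
\item \defn{definite} if, for some $k\ge1$, we have $st=t$ whenever $s\in S$ and $t\in S^k$;
\item \defn{$\Rr$-trivial} if distinct elements $s$ generate distinct right ideals $sS^1$;
\item \defn{locally $\Rr$-trivial} if $eSe$ is $\Rr$-trivial whenever $e=e^2\in S$;
\item \defn{aperiodic} if each $s\in S$ satisfies $s^m=s^{m+1}$ for some $m\ge1$.
\end{itemize}
A language has one of these properties if its syntactic semigroup is finite and has it.
\end{definition}

A language is \defn{star-free} if it is built from finite languages by Boolean operations and concatenation.
\citet{schutz} proved that a language is star-free if and only if it is aperiodic.
We work with aperiodicity throughout, and use his theorem only to name the class.

We also use the following standard reformulation.

\begin{lemma}\label{lem:identity}
A finite semigroup is $\Rr$-trivial if and only if, for all its elements $g,h$, there is $m\ge1$ with $(gh)^mg=(gh)^m$.
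\end{lemma}

\begin{proof}
Choose $m$ so that $(gh)^m$ is idempotent.
Then $(gh)^m$ and $(gh)^mg$ generate the same right ideal, so $\Rr$-triviality makes them equal.
Conversely, if $sg=s'$ and $s'h=s$, the identity gives $s'=s(gh)^mg=s(gh)^m=s$.
\end{proof}

\section{Transformers as Finite Automata}

We use the model of \citet{ncb}: finite precision, strict causal masking, no positional embeddings, and left-to-right summation.

\paragraph{Arithmetic.}
Fix a binary floating-point format with $p\ge2$ significand bits, and put $M=2^p$.
We assume that $M$ and $1/M$ are normal numbers, as they are in the IEEE binary formats, and we identify $+0$ with $-0$.
Let $\fl$ denote rounding to nearest, with ties to even.
We use three properties.
\begin{itemize}
\item[\textbf{A1}] The map $\fl$ is nondecreasing.
\item[\textbf{A2}] For every integer $n$ with $|n|\le M$, both $n$ and $n/M$ are representable. Moreover, $\fl(\pm(M+1))=\pm M$.
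\item[\textbf{A3}] The exponential of the score $0$ is $1$, and the exponential of some score underflows to $0$.
\end{itemize}
Only the constructions need \textbf{A2} and \textbf{A3}.
The original constructions likewise use absorption at $M$ and underflow.

\subsection{Attention Heads}

A head maps the input of its layer to a query, a key, and a value, each from a finite set.
It keeps one accumulator for every possible query.
At each position, it first outputs the readout of the accumulator selected by the current query.
It then updates all its accumulators with the current key and value.

\begin{definition}[Attention types]\leavevmode
\begin{itemize}
\item A \defn{window} accumulator is overwritten by the current key and value. Its readout is the stored value, and its initial content is a parameter.
\item A \defn{soft} accumulator is a pair $(n,d)$, initially $(0,0)$. Let $v$ be the current value, and let the \defn{weight} $\lambda$ be the computed exponential of the score of the accumulator's query against the current key. The update is
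\[
(n,d)\longmapsto\bigl(\fl(n+\lambda v),\ \fl(d+\lambda)\bigr).
\]
The readout is $\fl(n/d)$, and that of $(0,0)$ is $0$.
\item A \defn{sharp} accumulator is a soft one whose update is discarded unless it strictly increases $d$.
\end{itemize}
\end{definition}

Vectors are treated coordinatewise.
It does not matter below whether $\lambda v$ is rounded before it is added.

\subsection{From Heads to Acceptors}

A transformer is a finite stack of layers, each with finitely many heads.
On the word $a_1a_2\cdots$, the first layer receives an encoding of $a_t$ at position $t$.
Every other layer receives a fixed function of the input and head outputs of the layer below, at the same position.
This \defn{wiring} includes projections, residual connections, normalization, and feedforward blocks.

The contents of all accumulators form the \defn{global state}, which ranges over a finite set $Z$.
Each symbol, and hence each word, acts as a map on $Z$.
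A word is accepted if it takes the initial state into a chosen subset of $Z$.
(Remark~\ref{rem:acceptance} treats more restrictive conventions.)
It follows that, in the syntactic semigroup of the accepted language,
\begin{equation}\label{eq:same}
[u]=[v]\quad\text{whenever the nonempty words $u$ and $v$ act identically on $Z$.}
\end{equation}
In particular, this semigroup is finite.

\section{Expressivity by Attention Type}

\subsection{Upper Bounds}

\begin{lemma}\label{lem:forget}
If the lowest $k$ layers are window layers, their state after at least $k$ symbols depends only on the last $k$ symbols.
\end{lemma}

\begin{proof}
The new state of layers $1,\dots,k$ is a function of the current symbol and the old state of layers $1,\dots,k-1$.
Induct on $k$.
\end{proof}

\begin{lemma}\label{lem:freeze}
Suppose that $k\ge0$ window layers are followed by sharp layers.
If the words $x,y$ share a suffix of length $k$, then $(xy)^mx$ and $(xy)^m$ act identically for all large $m$.
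\end{lemma}

\begin{proof}
Read $xyxy\cdots$ from any of the finitely many global states.
A sharp accumulator changes only when its denominator increases, so the sharp layers eventually stop changing.
By Lemma~\ref{lem:forget}, the window layers are in one and the same state after every $x$ and every $y$.
\end{proof}

\begin{lemma}\label{lem:settle}
If all layers are soft, then for every word $x$, the words $x^m$ and $x^{m+1}$ act identically for all large $m$.
\end{lemma}

\begin{proof}
Read $xxx\cdots$ from any of the finitely many global states.
We show, from the bottom up, that each layer eventually begins every copy of $x$ in the same state.
Once this holds for the layers below, the next layer receives the same inputs during every copy.
Each scalar entry of its accumulators is then transformed by the same map $\varphi$ during every copy, and $\varphi$ is a composition of maps $r\mapsto\fl(r+c)$.
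By \textbf{A1}, $\varphi$ is nondecreasing.
Its orbits are therefore monotone, and so eventually constant.
An entry that becomes infinite or NaN also settles, since its only possible further change is from $\pm\infty$ to NaN.
\end{proof}

\begin{theorem}\label{thm:upper}
The language of a NoPE transformer is
\begin{enumerate}
\item[(a)] definite, if all layers are window layers;
\item[(b)] $\Rr$-trivial, if all layers are sharp;
\item[(c)] locally $\Rr$-trivial, if window layers are followed by sharp layers;
\item[(d)] star-free, if all layers are soft.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:same}, Lemma~\ref{lem:forget} gives (a), and Lemma~\ref{lem:settle} gives aperiodicity and hence (d).
Lemma~\ref{lem:freeze} with $k=0$ gives the identity of Lemma~\ref{lem:identity}, and hence (b).
For (c), let there be $k$ window layers, and let $e=[u]$ be idempotent.
Every $g\in eSe$ equals $ge^k$, so it is represented by a word ending in $u^k$.
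Lemma~\ref{lem:freeze} therefore gives the same identity in $eSe$.
\end{proof}

\subsection{Available Runs by Attention Type}

\begin{definition}[Free wiring]
Under \defn{free wiring}, we may choose the encoder, the query, key, and value maps, the wirings, and the accepting set arbitrarily.
Depth, width, and the number of heads may depend on the language.
\end{definition}

We assume free wiring from now on.
All our heads have a single query, and every wiring passes on its layer's input together with the head outputs.

A \defn{signal} $x$ attaches to each position $t$ of each input word an element $x_t$ of a fixed finite set.
It is \defn{computed} if $x_t$ is a fixed function of $a_t$ and the head outputs at position $t$.
Positionwise functions of computed signals are computed, and a head in a new top layer can take any computed signals as its keys and values.
If the terms of a signal $f$ are maps $Q\to Q$ on a finite set, a \defn{run} of $f$ is a signal $q$ with a fixed first term $q_1\in Q$ and
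\[
q_{t+1}=q_tf_t .
\]

\begin{lemma}[Ordered runs]\label{lem:ordered}
Let $f$ be a computed signal of maps on $\{0,\dots,m\}$ such that $jf_t\ge j$ for all $j$ and $t$.
Every run of $f$ can be computed by adding sharp layers, and also by adding soft layers.
\end{lemma}

\begin{proof}
For a computed signal $b$ of bits, one head of either type computes whether $b_s=1$ for some $s<t$.
Give it value $1$ and, by \textbf{A3}, weight $b_t$.
Its accumulator is $(n,n)$, where $n$ counts the earlier ones up to $M$.
Its output is $1$ if $n>0$, and $0$ otherwise.

We now compute $r_t=\min(q_t,i)$ by induction on $i$.
The case $i=0$ is trivial, and $i=m$ is the claim.
The run never decreases, and it agrees with $r$ until it exceeds $i$.
Hence
\[
q_t>i\quad\Longleftrightarrow\quad q_1>i\ \text{ or }\ r_sf_s>i\text{ for some }s<t .
\]
One more head computes this bit, and adding the bit to $r_t$ gives $\min(q_t,i+1)$.
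\end{proof}

A soft head can erase a stored bit by adding $M$, and can then write a new bit $b$ by adding $b-M$.
This takes two positions.
To overwrite at every position, we let two heads take turns, with a third head as their clock.

\begin{lemma}[Registers]\label{lem:register}
Let $f$ be a computed signal whose terms are constant maps or the identity.
Every run of $f$ can be computed by adding soft layers.
\end{lemma}

\begin{proof}
By encoding states in binary and treating each bit separately, we may assume that $Q=\{0,1\}$ and $q_1=0$.
The three heads below always use weight $1$.
Their denominator at position $t$ is thus $d_t=\min(t-1,M)$, which Lemma~\ref{lem:ordered} computes.

\emph{Reading.}
An integer numerator $n$ with $|n|\le d_t$ can be recovered as the integer nearest to $d_t$ times the output.
This is clear if $d_t=0$.
Otherwise, by \textbf{A2}, the division is exact if $d_t=M$, and has error at most $1/(2M)<1/(2d_t)$ if $d_t<M$.

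\emph{The clock.}
Give the first head the value $+1$, $-1$, or $0$ according as $f_t$ is the constant $1$, the constant $0$, or the identity.
By \textbf{A2}, its numerator $h_t$ is an integer counter clipped to $[-M,M]$.
Since $|h_t|\le d_t$, both $h_t$ and $h_{t+1}$ are known at position $t$.
Call $t$ a \emph{tick} if they differ.
At a tick, the parity of the counter flips, and $f_t$ is constant, so $q_{t+1}$ is known.
At any other position, $q_{t+1}=q_t$.
Indeed, either $f_t$ is the identity, or it pushes the counter against an endpoint.
In the latter case the previous nonzero value also pushed towards that endpoint, so $f_t$ repeats the previous constant map.

\emph{Storage.}
Add two heads numbered $0$ and $1$, and call head $h_t\bmod2$ \emph{active} at position $t$.
For $t\ge2$ we maintain the invariant
\[
\text{the active numerator is $q_t$, and the other numerator is $M$.}
\]
At $t=1$, which is recognized by $d_t=0$, both $q_2$ and $h_2$ are known, so we supply the required numerators as values.
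At a later tick, give the active head the value $M$ and the other head the value $q_{t+1}-M$.
By \textbf{A2}, their numerators become
\[
\fl(q_t+M)=M\qquad\text{and}\qquad\fl\bigl(M+(q_{t+1}-M)\bigr)=q_{t+1},
\]
and the two heads exchange roles.
At all other positions, give both the value $0$.
Reading the active head yields $q_t$, also when $t=1$.
\end{proof}

\begin{lemma}[Aperiodic runs]\label{lem:aperiodic}
Let $A$ be a set of maps on $Q$ that generates an aperiodic monoid.
Let $f$ be a computed signal whose terms are elements of $A$, constant maps, or the identity.
Every run $q$ of $f$ can be computed by adding soft layers.
\end{lemma}

\begin{proof}
Induct on $|Q|$, and for fixed $|Q|$ on $|A|$.
If $A$ contains no map other than the identity, apply Lemma~\ref{lem:register}.
Otherwise, take a nonidentity map $c\in A$.
Since $c^m=c^{m+1}$ for some $m$, it is not a permutation, so its image $P$ is smaller than $Q$.

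For each $y\in P$, replace every occurrence of $c$ in $f$ by the constant map $y$, and let $q^y$ be the resulting run from $q_1$.
These runs are computed by induction, applied to $A\setminus\{c\}$.
Define a computed signal $g$ of maps on $P$ by
\[
yg_t=\begin{cases}q^y_t\,c&\text{if }f_t=c,\\ y&\text{otherwise,}\end{cases}
\]
and let $r$ be any run of $g$.
Then
\begin{equation}\label{eq:select}
q_t=q_t^{\,r_t}\qquad\text{for all }t.
\end{equation}
Indeed, \eqref{eq:select} holds at $t=1$.
If $f_t\ne c$, then $r$ stays fixed and both sides move by $f_t$.
If $f_t=c$, then the right side becomes $r_{t+1}=q_t^{\,r_t}c=q_tc=q_{t+1}$.

It remains to compute $r$.
Take the products of elements of $A$ that map $P$ into $P$, and restrict them to $P$.
These restrictions form an aperiodic monoid $B$.
Suppose that $f_t=c$.
If $c$ has not occurred earlier, then $g_t$ is constant.
If it last occurred at $s<t$, then $g_t$ is the restriction of $f_{s+1}\cdots f_t$ to $P$.
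This is constant if one of the factors is, and lies in $B$ otherwise.
As $|P|<|Q|$, induction computes $r$.
\end{proof}

\subsection{Tightness}

The \defn{$k$-suffix} of a word consists of its last $k$ symbols, or of the whole word if it is shorter.
The next lemma reduces the locally $\Rr$-trivial case to ordered runs.

\begin{lemma}\label{lem:local}
Let the syntactic semigroup $S$ be locally $\Rr$-trivial, and put $k=|S|+1$.
Consider the automaton whose states are the pairs $([w],\ k\text{-suffix of }w)$ for $w\in\Sigma^*$, with the transitions induced by appending symbols.
Mutually reachable states with the same suffix are equal.
\end{lemma}

\begin{proof}
Let nonempty words $x$ and $y$ lead from $(s,u)$ to $(s',u)$ and back.
By going around this cycle repeatedly, we may assume that $|x|,|y|\ge k$.
Then $|u|=k$, and $u$ is a suffix of $x$, of $y$, and of a word representing $s$.

Two of the $k$ nonempty prefixes of $u$ have the same class, say $u=u_1u_2u_3$ with $[u_1]=[u_1u_2]$ and $u_2\neq\varepsilon$.
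Let $e$ be an idempotent power of $[u_2]$, and let $\beta=[u_3]$.
Then $[u]=[u_1]e\beta$, so we can write
\[
s=\alpha e\beta,\qquad [x]=\gamma e\beta,\qquad [y]=\delta e\beta\qquad(\alpha,\gamma,\delta\in S).
\]
Put $g=e\beta\gamma e$ and $h=e\beta\delta e$, and take $m$ from Lemma~\ref{lem:identity} applied to $eSe$.
Then
\[
s'=s[xy]^m[x]=\alpha(gh)^mg\beta=\alpha(gh)^m\beta=s[xy]^m=s.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:tight}
Under free wiring, every language in each class of Theorem~\ref{thm:upper} is accepted by a transformer of the corresponding kind.
\end{theorem}

\begin{proof}
It suffices to compute the state $q_t$ reached on $a_1\cdots a_{t-1}$ by some automaton for the language.
The global state after $w$, together with any fixed next symbol, then determines $q_{|w|+1}$, and we choose the accepting set accordingly.
We use the syntactic automaton except in (c).

(a) A window head delays a signal by one position.
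With blank initial contents, $k$ window layers thus compute the $k$-suffix $u_t$ of $a_1\cdots a_{t-1}$.
For $k$ as in the definition of definiteness, $q_t=[u_t]$.

(b) By $\Rr$-triviality, no two distinct states are mutually reachable.
Number the states so that no transition lowers the number, and apply Lemma~\ref{lem:ordered}.

(c) Use the automaton of Lemma~\ref{lem:local}, and compute $u_t$ as in (a).
Number the strongly connected components so that no transition lowers the number.
A component $C$ contains at most one state with suffix $u_t$.
Let $Cf_t$ be the component reached from that state on $a_t$, and put $Cf_t=C$ if there is no such state.
The component of $q_t$ is a run of $f$, so Lemma~\ref{lem:ordered} computes it with sharp layers.
Together with $u_t$, it determines $q_t$.

(d) The maps $s\mapsto s[a]$ generate an aperiodic monoid, so Lemma~\ref{lem:aperiodic} applies.
\end{proof}

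\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Attention & Languages & Upper bound & Construction\\
\midrule
window & definite & Lemma~\ref{lem:forget} & repeated delay\\
sharp & $\Rr$-trivial & Lemma~\ref{lem:freeze} & Lemma~\ref{lem:ordered}\\
window, then sharp & locally $\Rr$-trivial & Lemma~\ref{lem:freeze} & Lemmas~\ref{lem:ordered} and~\ref{lem:local}\\
soft & star-free & Lemma~\ref{lem:settle} & Lemmas~\ref{lem:register} and~\ref{lem:aperiodic}\\
\bottomrule
\end{tabular}
\caption{The four characterizations and the arguments for each direction.}
\end{table}

\begin{remark}[Acceptance conventions]\label{rem:acceptance}
\citet{ncb} describe acceptance both by the state of a final core and by a memoryless decoder.
We apply such a decoder at an end marker.
At the last input symbol it could accept $\{a,b\}^*a$ with no attention at all, and part (b) would fail.
Either decision is a function of the global state after the word, so Theorem~\ref{thm:upper} covers both.
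Our constructions also meet both conventions.
For a decoder, encode the end marker like any symbol.
For a final core, give it a duplicate of every head, with the same type, keys, and values; its state is then a copy of the global state.
\end{remark}

\subsection{The Role of the Clock}\label{sec:clock}

Erasing by absorption and then cancelling is the idea of \citet[Lem.~28]{ncb}.
Their two resets are induced by words of lengths two and three, and act on accumulators whose denominator is already $2^{p+2}$.
Inside a transformer, however, a head receives one value per position, starts from $(0,0)$, and shows the next layer only $\fl(n/d)$.
Their proof of tightness does not spell out how the wiring bridges this difference.
The clock and the reading step in Lemma~\ref{lem:register} do so, and we have not found this construction elsewhere.

\section{Related Work}

The model and the statements of Theorems~\ref{thm:upper} and~\ref{thm:tight} are due to \citet{ncb}.
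So is the use of increasing denominators and monotone rounding, which they apply to single heads and we apply to the whole stack.
\citet{guo} use a layer-by-layer argument like that of Lemma~\ref{lem:settle} for repetitions of a single token.

The nearest alternative proofs go through temporal logic.
\citet{yang} characterize masked hard attention by the star-free languages, and \citet{lc25,lc26} obtain the three smaller classes in a related fixed-precision model.
The preprint \emph{Rotary Transformers Recognize No New Regular Languages} \citeyearpar[Lem.~6.2]{rotary} gives a short proof that sequential summation yields all star-free languages.
It takes as known that the \emph{since} operator defines these languages, which is essentially the content of our Lemma~\ref{lem:aperiodic}.
It also works in a number system where $1+1$ rounds to $1$, whereas the theorem here concerns a prescribed floating-point format.

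Our automata arguments adapt classical ideas.
The induction on states and letters at a nonsurjective letter comes from \citet{wilke}.
\citet[Thm.~3.1]{dks} make the same split, with constant maps adjoined, in their short proof of the Krohn--Rhodes theorem.
Stating it for runs reduces the verification to \eqref{eq:select}, with no wreath products, coverings, local divisors, or enlarged state sets.
Lemmas~\ref{lem:ordered} and~\ref{lem:local} prove what we need from \citet{stiffler}.
The first uses the ordered automata studied by \citet{bf}, and the second uses the familiar device of finding an idempotent in a long window, as in \citet{straubing}.
Computing with signals follows the style of RASP \citep{weiss} and its Boolean version \citep{yang}.

\section{Discussion}

The hierarchy rests on a few properties of accumulators.
Window heads forget, sharp heads change finitely often, and soft heads iterate monotone maps.
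Conversely, they provide a delay, an irreversible bit, and a register, respectively.

The proof also shows that soft attention needs no selectivity.
Weight $0$ occurs only in Lemma~\ref{lem:ordered}, where a soft head could instead use weight $1$ and value $b_t$: its output is then positive exactly when an earlier bit is $1$.
Every star-free language is therefore recognized with all attention scores equal to zero.

Like the original tightness result, ours depends on free wiring, and we have made no attempt to keep the transformers small.

\end{document}
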